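# Sharp step-size conditions for distributed estimation in heterogeneous linear models with ergodic regressors

Claude

*Autonomous unpublished manuscript*

This paper determines which step-sizes $k^{-\beta}$, $0<\beta<1$, can be used in the distributed estimation algorithm of Lei and Chen when the averaged Gram matrices of the regressors converge at the rate $o(n^{-\alpha})$. The parameter has dimension at least two and is collectively identifiable. The network is doubly stochastic and uniformly connected, the noise is a martingale difference sequence with $q\ge2$ conditional moments, and the regressors are predictable and either bounded or of moderate growth. Strong consistency is shown to hold for all such data if and only if $q\beta>1$ and $s(1-\alpha-\beta)\le\min\{\beta,1-\beta\}$. Here $s=2$ if the limiting Gram matrix of some sensor has rank at least two, and $s=3/2$ otherwise. For regressors that do not react to the noise, the minimum is replaced by $1-\beta$. In both cases the exact exponent of the worst-case almost sure rate is found. The lower bounds hold on every admissible network and for all admissible limiting Gram matrices.

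## 1. Introduction

In a sensor network, an unknown parameter can be estimated without a fusion center by letting each sensor average the estimates of its neighbors and correct the result with its own measurement [2, 3]. Lei and Chen [1] studied an algorithm of this kind for $N$ agents observing

$$Y_{i,k}=H_{i,k}\theta^*+v_{i,k},\qquad \theta^*\in\mathbb R^M,\quad H_{i,k}\in\mathbb R^{d_i\times M}. \tag{1}$$

In place of independence or stationarity, they assumed only that the averages of $H_{i,k}^\top H_{i,k}$ converge to matrices $R_i$ with a positive definite sum. They proved strong consistency for the step-size $1/k$. Larger step-sizes $k^{-\beta}$ are often preferred, since they forget the initial value faster on well-behaved data. According to [1, Remark 4], these may be used when the averages converge at the rate $o(n^{-\alpha})$, with $\alpha+\beta\ge1$ and $\beta>1/2$. The rate of convergence of the estimates is left open in [1].

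For a single sensor, Kouritzin and Sadeghi [4] obtain pathwise rates for general noise under the same restriction $\alpha+\beta\ge1$. Lauand and Meyn [5] allow every $\beta\in(0,1)$, but need data driven by a geometrically ergodic Markov chain. For networks, Zhang, Li and Fu [6] dispense with stationarity, but need square-summable gains and an excitation condition over windows of fixed length.

The closest sharp result concerns the noise-free flow $\dot x=-S(t)x$ with $S(t)\ge0$. Suppose that the integral of $S$ over the $l$-th window has its spectrum in $[a_l,b_l]$. Then all such flows converge if and only if $\sum_l a_l/(1+b_l^2)=\infty$. Sufficiency goes back to Praly [7] (see also [8]), and necessity is due to Chitour, Mason and Prandi [9].

In this paper we find the exact admissible set of $(\alpha,\beta)$ for the algorithm of [1]. Under the assumptions of Section 2, with $M\ge2$ and $q$ noise moments, consistency is guaranteed exactly when $q\beta>1$ and the following inequalities hold.

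| | regressors fixed in advance | regressors may depend on the past |
|---|---|---|
| some $R_i$ has rank $\ge2$ | $2\alpha+\beta\ge1$ | $2\alpha+\beta\ge1$ and $2\alpha+3\beta\ge2$ |
| every $R_i$ has rank $\le1$ | $3\alpha+\beta\ge1$ | $3\alpha+\beta\ge1$ and $3\alpha+5\beta\ge3$ |

We also determine the worst-case rate exponents throughout these regions. The line $2\alpha+\beta=1$ is what the criterion of [7, 9] gives for one noise-free sensor, and the slowly turning regressors in our examples are the mechanism behind that criterion.

To our knowledge the other three lines are new, and they reflect two further effects. First, a network whose sensors each see only one direction on average tolerates larger step-sizes than a single sensor that sees all directions. Second, a slight feedback from the estimate to the regressor can turn independent Gaussian noise into a systematic drift. For $\alpha=1/2$ this destroys consistency when $\beta<1/3$ in the first row of the table, and when $\beta<3/10$ in the second.

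Section 2 states the results. Sections 3 and 4 give the global and local estimates, and Section 5 proves the convergence theorem. The lower bounds are constructed in Section 6, and Section 7 contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the vector of ones, $\mathrm I_M$ is the identity matrix, and $\mathbb I_{[\cdot]}$ is an indicator. Time intervals consist of integers. Positive constants $c,C$ may change from line to line.

## 2. Distributed estimation algorithm

### 2.1. Assumptions

Fix $M\ge2$, $0\le\alpha<1$, $0<\beta<1$ and $2\le q<\infty$, and set $\gamma_k=k^{-\beta}$.

**C1** There are deterministic matrices $R_i$ such that, for every $i$,
$$\sum_{k=1}^n(H_{i,k}^\top H_{i,k}-R_i)=o(n^{1-\alpha})\quad a.s. \tag{2}$$

**C2** $\sum_iR_i$ is positive definite.

**C3** The matrices $W(k)=[\omega_{ij}(k)]$ are deterministic and doubly stochastic. Their diagonal entries and their positive entries are at least $\eta\in(0,1)$. Call the edge $(j,i)$ active at time $k$ if $\omega_{ij}(k)>0$. The edges that are active infinitely often form a strongly connected digraph, and each of them is active at least once in any $B$ consecutive steps.

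**C4** For some filtration $\{\mathcal F_k\}$, every $H_{i,k}$ is $\mathcal F_{k-1}$-measurable, every $v_{i,k}$ is $\mathcal F_k$-measurable, and almost surely
$$E[v_{i,k}|\mathcal F_{k-1}]=0,\qquad \sup_kE[\|v_{i,k}\|^q|\mathcal F_{k-1}]<\infty,\qquad \sum_{k=1}^n\|H_{i,k}\|^q=O(n).$$

**C5** $\|H_{i,k}\|^2=o(k^\beta)$ a.s. for every $i$.

The regressors are called *exogenous* if they are all $\mathcal F_0$-measurable.

**Remark 1.** Bounded regressors meet the growth conditions in C4 and C5. The growth condition in C4 follows from C1 if $q=2$, and C5 follows from C1 if $\alpha+\beta\ge1$. We take the regressors to be predictable and use one filtration for the network, whereas [1] gives each agent its own. By [10, Proposition 1], C3 implies that for some $\varrho\in(0,1)$
$$\|W(k)\cdots W(j)-N^{-1}\mathbf 1\mathbf 1^\top\|\le C\varrho^{k-j},\qquad k\ge j. \tag{3}$$

### 2.2. Algorithm

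The algorithm of [1] starts from deterministic estimates $\theta_{i,1}$ and truncation counters $\sigma_{i,1}=0$. With $\hat\sigma_{i,k}=\max\{\sigma_{j,k}:\omega_{ij}(k)>0\}$, it sets

$$\theta'_{i,k+1}=\Big(\sum_j\omega_{ij}(k)\theta_{j,k}\mathbb I_{[\sigma_{j,k}=\hat\sigma_{i,k}]}+\gamma_kH_{i,k}^\top(Y_{i,k}-H_{i,k}\theta_{i,k})\Big)\mathbb I_{[\sigma_{i,k}=\hat\sigma_{i,k}]}, \tag{4}$$

$$\theta_{i,k+1}=\theta'_{i,k+1}\mathbb I_{[\|\theta'_{i,k+1}\|\le\hat\sigma_{i,k}]},\qquad \sigma_{i,k+1}=\hat\sigma_{i,k}+\mathbb I_{[\|\theta'_{i,k+1}\|>\hat\sigma_{i,k}]}. \tag{5}$$

Write $e_{i,k}=\theta_{i,k}-\theta^*$, and put
$$e_k=col\{e_{i,k}\},\qquad x_k=N^{-1}\sum_ie_{i,k},\qquad e_k^\perp=e_k-\mathbf 1\otimes x_k.$$
Let $H_k=diag\{H_{i,k}\}$ and $\xi_k=\gamma_kH_k^\top col\{v_{i,k}\}$. While the counters agree and no truncation occurs,

$$e_{k+1}=A_ke_k+\xi_k,\qquad A_k\triangleq W(k)\otimes \mathrm I_M-\gamma_kH_k^\top H_k, \tag{6}$$

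$$x_{k+1}=x_k+\frac{\gamma_k}N\sum_iH_{i,k}^\top(v_{i,k}-H_{i,k}e_{i,k}). \tag{7}$$

**Remark 2.** An agent whose counter increases resets its estimate to zero. If all counters are eventually constant, then by C3 they are eventually equal, and (6) holds from some time on. In particular, if $\theta^*\ne0$, then on the event $\{e_k\to0\}$ the recursion (6) holds for all large $k$.

### 2.3. Convergence theorem and lower bounds

Define
$$s\triangleq\begin{cases}2,&\max_i\operatorname{rank}R_i\ge2,\\ 3/2,&\text{otherwise},\end{cases}\qquad\quad \lambda\triangleq s\max\{1-\alpha-\beta,0\},$$
$$r_1\triangleq\min\{\beta-\lambda,\ 2\beta-2/q\},\qquad r_0\triangleq\min\{\beta,\ 2\beta-2/q\}.$$

**Theorem 3.** *Let the estimates be generated by* (4)–(5). *Assume C1–C5, $q\beta>1$ and $\lambda\le1-\beta$.*

i) *If $\lambda\le\beta$, then almost surely $e_k\to0$ and $\|e_k\|^2=O(k^{-r_1+\varepsilon})$ for every $\varepsilon>0$.*

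ii) *If the regressors are exogenous, then almost surely $e_k\to0$ and $\|e_k\|^2=O(k^{-r_0+\varepsilon})$ for every $\varepsilon>0$.*

Below, "Gaussian noise" means that all components of all $v_{i,k}$ are independent $\mathcal N(0,1)$ variables.

**Theorem 4.** *Fix any network satisfying C3, any nonnegative definite $R_1,\dots,R_N$ satisfying C2, any $\theta^*\ne0$ and any initial values. There are data satisfying C1 and C4 with each of the following properties.*

i) *If $\lambda>1-\beta$: the regressors are bounded and deterministic, the noise is Gaussian, and $P(e_k\to0)=0$.*

ii) *If $\lambda\le1-\beta$, $r\ge0$ and $\beta-\lambda<r<\beta$: the regressors are bounded, the noise is Gaussian, and $\limsup_k k^r\|e_k\|^2>0$ a.s.*

iii) *The regressors are deterministic and periodic, and $\limsup_k k^r\|e_k\|^2>0$ a.s. Here $r=\beta$ for Gaussian noise, and $r=\max\{2\beta-2/q,0\}$ for a suitable independent symmetric noise.*

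iv) *If $q=2$ and $\alpha+\beta<1$: the regressors are deterministic but violate C5, the noise is Gaussian, and $P(e_k\to0)=0$.*

Taking $r=0$ in ii) when $\beta<\lambda\le1-\beta$, we obtain the following.

**Corollary 5.** *In the setting of Theorem 4, the algorithm is strongly consistent for all data satisfying C1, C4 and C5 if and only if $q\beta>1$ and $\lambda\le\min\{\beta,1-\beta\}$. In that case $r_1$ is the supremum of those $r$ for which $\|e_k\|^2=O(k^{-r})$ a.s. for all such data. For exogenous regressors the condition is $q\beta>1$ and $\lambda\le1-\beta$, and the supremum is $r_0$.*

**Remark 6.** If $\alpha=0$, then $\lambda>1-\beta$. So under ergodicity alone, the step-size $1/k$ of [1, Theorem 3] cannot be replaced by any $k^{-\beta}$ with $0<\beta<1$, even for bounded regressors.

Parts iii) and iv) show that neither inequality in [1, Remark 4] can be relaxed without further assumptions. Once C5 is added, Theorem 3 with $q=2$ replaces $\alpha+\beta\ge1$ by $2\alpha+\beta\ge1$ or $3\alpha+\beta\ge1$, according to the ranks.

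## 3. Global behavior of the error sequence

For $z=col\{z_1,\dots,z_N\}$, define the dissipation
$$\Delta_k(z)\triangleq\sum_{i,j}\omega_{ij}(k)\|z_i-z_j\|^2+\gamma_k\|H_kz\|^2.$$
For a solution of (6), write $\Delta_k=\Delta_k(e_k)$. By C5, for all large $k$,
$$\gamma_k\|H_k\|^2\le\eta/3. \tag{8}$$

**Lemma 7.** *Under C3 and* (8),
$$\|A_kz\|^2\le\|z\|^2-\tfrac\eta2\Delta_k(z),\qquad \|A_k^\top z\|^2\le\|z\|^2-\gamma_k\|H_kz\|^2, \tag{9}$$
$$\|A_kz-z\|^2\le4\Delta_k(z),\qquad \gamma_k\|H_kA_kz\|^2\le9\Delta_k(z). \tag{10}$$
*If* (6) *and* (8) *hold on an interval $I$ of length $B$, then*
$$\|e_k^\perp\|\le C\sum_{j\in I}\big(\Delta_j^{1/2}+\|\xi_j\|\big),\qquad k\in I. \tag{11}$$

*Proof.* Put $z'=(W(k)\otimes \mathrm I_M)z$, and let $\Delta'$ be the first sum in $\Delta_k(z)$. Convexity gives $\|z'-z\|^2\le\Delta'$. Double stochasticity gives
$$\|z'\|^2=\|z\|^2-\tfrac12\sum_{i,j,l}\omega_{ij}\omega_{il}\|z_j-z_l\|^2\le\|z\|^2-\eta\Delta'.$$
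Expand $\|z'-\gamma_kH_k^\top H_kz\|^2$ and apply Young's inequality to the term containing $z'-z$. This yields
$$\|A_kz\|^2\le\|z\|^2-\tfrac\eta2\Delta'-\big(2-(1+2/\eta)\gamma_k\|H_k\|^2\big)\gamma_k\|H_kz\|^2.$$
By (8), the factor in parentheses is at least one. The same computation applies to $W(k)^\top$, so (9) holds. The bounds (10) follow from (8) and the triangle inequality.

Each edge $(l,i)$ of the digraph in C3 is active at some $j\in I$, and then $\|e_{i,j}-e_{l,j}\|^2\le\Delta_j/\eta$. By (10), $\|e_j-e_k\|$ is bounded by the right-hand side of (11). Connectivity now gives (11). □

Until the end of Section 5 we assume C1–C5, $q\beta>1$ and $\lambda\le1-\beta$, and constants may depend on the sample path. From now on $n$ runs through the powers of two, $[n,2n)$ is called a *block*, and $\gamma\triangleq n^{-\beta}$. Condition (2) is equivalent to
$$E_n\triangleq\max_i\max_{I\subset[n,2n)}\Big\|\sum_{k\in I}(H_{i,k}^\top H_{i,k}-R_i)\Big\|=o(n^{1-\alpha})\quad a.s.,$$
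where $I$ ranges over intervals.

If random variables $Z_n$ tend to zero a.s., then $Z_n=o(\delta_n)$ a.s. for some deterministic $\delta_n\to0$. Indeed, choose increasing $n_j$ with $P(\sup_{n\ge n_j}|Z_n|>4^{-j})\le2^{-j}$, and put $\delta_n=2^{-j}$ on $[n_j,n_{j+1})$. Apply this to $Z_n=E_n/n^{1-\alpha}$. Fix $0<\varepsilon<\min\{\beta/2,(1-\beta)/2,\beta-1/q\}$ and define the deterministic scales

$$w=\lceil\max\{\delta_nn^{1-\alpha},n^{\beta+\varepsilon}\}\rceil,\qquad L=\gamma w,\qquad m=\lceil L^{s-1}\rceil,\qquad T=mw,$$
$$J=n^{1/q-\beta+\varepsilon},\qquad b=\gamma\sqrt T+2J\log^2n.$$

Here $w$ is the time the regressors need to average out, $T$ will be the time the error needs to contract, and $b$ is the resulting noise level. We have $E_n=o(w)$ a.s., $L\ge n^\varepsilon$, and $\gamma T\le2L^s=o(n^\lambda)+O(n^{2\varepsilon})$. Therefore
$$T=o(n),\qquad b^2=o(n^{\lambda-\beta})+O(n^{2\varepsilon-\beta}+J^2\log^4n). \tag{12}$$
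Taking traces in the definition of $E_n$ gives, for intervals $I$ in the block,
$$\sum_{k\in I}\|H_k\|^2\le C(|I|+w). \tag{13}$$

The next lemma is a standard exponential martingale estimate of Freedman's type [11].

**Lemma 8.** *Let $u=u_n\ge2J\log^2n$ be deterministic. For each block, let a family of $O(n)$ predictable sequences $\{f_k\}$ with $\|f_k\|\le1$ be given. Then almost surely, for all large $n$, uniformly over the family and over intervals $I$ in the block,*
$$\Big|\sum_{k\in I}f_k^\top\xi_k\Big|\le\frac{C\gamma\log^2n}{u}\sum_{k\in I}\gamma_k\|H_kf_k\|^2+o(u). \tag{14}$$
*Moreover, $\|\xi_k\|\le J$ on the block, and $\sum_{k\in I}\|\xi_k\|^2\le Cb^2$ whenever $|I|\le T$.*

*Proof.* By C4,
$$\sum_{k=n}^{2n-1}J^{-q}E[\|\xi_k\|^q|\mathcal F_{k-1}]\le Cn^{-q\varepsilon}.$$
Put $\xi'_k=\xi_k\mathbb I_{[\|\xi_k\|\le J]}$ and $\zeta_k=\xi'_k-E[\xi'_k|\mathcal F_{k-1}]$. By the conditional Borel–Cantelli lemma, $\xi_k=\xi_k'$ eventually. Since $\xi_k$ is conditionally centered, the same display shows that the sum of $\|E[\xi'_k|\mathcal F_{k-1}]\|$ over the block is $o(J)$.

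Let $t=u^{-1}\log^2n$, so that $t\|\zeta_k\|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, each of the variables
$$\exp\sum_{k\in I}\big(\pm tf_k^\top\zeta_k-t^2E[(f_k^\top\zeta_k)^2|\mathcal F_{k-1}]\big),\qquad \exp\sum_{k\in I}\frac{\|\xi'_k\|^2-2E[\|\xi'_k\|^2|\mathcal F_{k-1}]}{J^2}$$
has expectation at most one. There are $O(n^3)$ of them per block. By Markov's inequality and the Borel–Cantelli lemma, all the exponents are eventually at most $(\log n)^{3/2}$.

Now $E[(f_k^\top\zeta_k)^2|\mathcal F_{k-1}]\le C\gamma_k^2\|H_kf_k\|^2$, so dividing the first exponent by $t$ gives (14). The second exponent and (13) give the last assertion. □

**Lemma 9.** *Let $\{e_k\}$ solve* (6) *from a deterministic time $k_0$, with $e_{k_0}$ being $\mathcal F_{k_0-1}$-measurable. Put $U_k=(\|e_k\|^2+b^2)^{1/2}$ for $n\le k\le2n$. Then almost surely, for all large $n$,*
$$U_{k'}+\frac\eta8\sum_{j=k}^{k'-1}\frac{\Delta_j}{U_j}\le U_k+Cb,\qquad n\le k\le k'\le\min\{k+T,2n\}, \tag{15}$$
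$$\max_{I\subset[n,2n),\ |I|\le w}\Big\|\sum_{k\in I}\xi_k\Big\|=o(b). \tag{16}$$

*Proof.* Let $f_j=A_je_j/U_j$ when (8) holds, and $f_j=0$ otherwise. For large $n$, (9) and the concavity of the square root give
$$U_{j+1}\le U_j-\frac{\eta\Delta_j}{4U_j}+f_j^\top\xi_j+\frac{\|\xi_j\|^2}{2b}.$$
By (10), $\gamma_j\|H_jf_j\|^2\le9\Delta_j/(bU_j)$. Also $b^2\ge\gamma Lm$, so $\gamma b^{-2}\log^2n\to0$. Summing and applying Lemma 8 with $u=b$ gives (15).

For (16), let $f_k$ be a fixed coordinate vector. By (13), the right-hand side of (14) is at most $Cb\,m^{-1}\log^2n+o(b)=o(b)$. □

## 4. Local properties on ergodic windows

This section is deterministic. We fix a sample path of the regressors. For each $n$ we consider a solution of (6) on $[n,2n]$ that satisfies (15) and (16). The solutions for different $n$ need not be related.

A *window* is an interval of length $w$ in a block. Let $\Pi_i$ be the orthogonal projection onto the range of $R_i$, and let $G_{i,k}=H_{i,k}(\mathrm I_M-\Pi_i)$. For a window $I$, define
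$$S_I=L\quad\text{if }s=2,\qquad\qquad S_I=\sum_{k\in I}\sum_i\gamma_k\|G_{i,k}\|^2\quad\text{if }s=3/2.$$
This quantity measures the regressor energy available for turning the error. When $s=3/2$, compressing to $\ker R_i$ and taking traces gives, for disjoint windows in one block,
$$\sum_IS_I\le C\gamma E_n=o(L). \tag{17}$$
Thus rank-one sensors have no more of this energy in a whole block than other sensors may have in each window.

**Lemma 10.** *There are $K_1,c>0$ such that, for all large $n$ and every window $I=[t,t+w)$ with $\|e_t\|\ge K_1b$,*
$$\sum_{k\in I}\Delta_k\ge\frac{c\|e_t\|^2}{1+S_I}.$$

*Proof.* Suppose not. Then there is a sequence of windows with $n\to\infty$ and $\|e_t\|/b\to\infty$ along which, after dividing $e$ and $\xi$ by $\|e_t\|$,
$$\|e_t\|=1,\qquad D(1+S_I)\to0,\qquad\text{where } D\triangleq\sum_{k\in I}\Delta_k.$$
By (16), the sums of $\xi_k$ over subintervals of $I$ tend to zero uniformly. By (15) and (11), $\|e_k\|\le1+o(1)$ and $e_k^\perp\to0$ uniformly on $I$. Passing to a subsequence, we have $x_t\to x$ with $N\|x\|^2=1$. We claim that
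$$\max_{k\in I}\|x_k-x\|\to0. \tag{18}$$

*Case 1: $s=2$.* By (7), (13) and the Cauchy–Schwarz inequality, $\|x_k-x_t\|\le C\sqrt{LD}+o(1)\to0$.

*Case 2: $s=3/2$.* Let $\mathcal J=\{i:R_ix=0\}$. Let $Q$ be the orthogonal projection onto $\bigcap_{i\in\mathcal J}\ker R_i$, with $Q=\mathrm I_M$ if $\mathcal J$ is empty. Then $Qx=x$. Choose $\delta>0$ with $\|\Pi_ix\|\ge3\delta$ for all $i\notin\mathcal J$. Let $t'$ be the first $k\in I$ with $\|x_k-x\|>\delta$, or the last point of $I$ if there is none.

Consider $t\le k<t'$ with $n$ large, and drop the index $k$. If $i\in\mathcal J$, then $QH_i^\top=QG_i^\top$. If $i\notin\mathcal J$, then $\|\Pi_ie_i\|\ge\delta$, and since $\Pi_i$ has rank one,
$$\delta\|H_i\Pi_i\|\le\|H_i\Pi_ie_i\|\le\|H_ie_i\|+2\|G_i\|.$$
Hence $\|H_i\|\le C(\|H_ie_i\|+\|G_i\|)$ for such $i$. For every $i$, therefore,
$$\|QH_i^\top H_ie_i\|\le C\big(\|H_ie_i\|^2+\|G_i\|\,\|H_ie_i\|\big).$$
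By (7), uniformly for $t\le k\le t'$,
$$\|Q(x_k-x_t)\|\le C\big(D+\sqrt{DS_I}\big)+o(1)\to0,$$
so $Qx_k\to x$. But $\|x_k\|^2\le\|e_k\|^2/N\le\|x\|^2+o(1)$, which forces $(\mathrm I_M-Q)x_k\to0$. Thus $x_k\to x$ uniformly up to and including $t'$. So $t'$ is eventually the last point of $I$, and (18) holds.

In both cases $e_k\to\mathbf 1\otimes x$ uniformly on $I$. By C2, $E_n=o(w)$ and (13),
$$\sum_{k\in I}\gamma_k\|H_k(\mathbf 1\otimes x)\|^2\ge cL,\qquad \sum_{k\in I}\gamma_k\|H_k(e_k-\mathbf 1\otimes x)\|^2=o(L).$$
Hence $D\ge cL/2$ eventually, contradicting $D\to0$. □

**Lemma 11.** *For all large $n$,*
$$\max_{n\le k\le2n}\|e_k\|\le\|e_n\|+Cb,\qquad \|e_{2n}\|\le o(1)\|e_n\|+Cb. \tag{19}$$

*Proof.* We show that for some $c\in(0,1/2]$,
$$U_{t+T}\le(1-c)U_t+Cb,\qquad n\le t\le2n-T. \tag{20}$$
Let $K_2$ be a large constant. If $U_t\le K_2b$, then (20) follows from (15). It also follows from (15) if $U_k<U_t/2$ for some $k\in[t,t+T)$.

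In the remaining case, $U_k\le2U_t$ and $\|e_k\|\ge\max\{K_1b,U_t/4\}$ throughout $[t,t+T)$. Split this interval into $m$ windows. The choice of $m$, together with (17) when $s=3/2$, gives
$$\sum_I\frac1{1+S_I}\ge\frac{m^2}{m+\sum_IS_I}\ge\frac12.$$
Lemma 10 then gives $\sum_{k=t}^{t+T-1}\Delta_k/U_k\ge cU_t$, and (15) yields (20).

Iterate (20) from $t=n$, and use (15) on the last incomplete interval. Since $n/T\to\infty$, this proves (19). □

## 5. Proof of Theorem 3

### 5.1. The recursion without truncations

We first prove the conclusions for any solution of (6) as in Lemma 9.

For i), (12) gives $b\to0$ and $b^2=O(n^{-r_1+3\varepsilon})$. The coefficient of $\|e_n\|$ in the second bound of (19) tends to zero. Iterating over the blocks therefore gives $e_k\to0$ and $\|e_k\|^2=O(k^{-r_1+3\varepsilon})$. Here $\varepsilon$ is arbitrarily small.

For ii), let $\Phi(k,j)=A_{k-1}\cdots A_j$, with $\Phi(k,k)$ the identity. Every solution with $\xi\equiv0$ satisfies (15) and (16), by (9). On each block, start such a solution from a vector of length $nb$ at which $\Phi(2n,n)$ attains its norm. Lemma 11 shows that $\|\Phi(2n,n)\|\to0$.

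For a coordinate vector $z$ and $n<k\le2n$, put $f_j=\Phi(k,j+1)^\top z$ for $n\le j<k$. Put $f_j=0$ for $j\ge k$, and also on blocks where (8) fails. These vectors are $\mathcal F_0$-measurable. The second inequality in (9) gives $\|f_j\|\le1$ and, by telescoping, $\sum_j\gamma_j\|H_jf_j\|^2\le1$. Lemma 8 with $u=(\sqrt\gamma+2J)\log^2n$ now gives
$$\max_{n\le k\le2n}\|e_k-\Phi(k,n)e_n\|=o(u).$$
So (19) holds with $u$ in place of $b$. Since $u\to0$ and $u^2=O(n^{-r_0+3\varepsilon})$, the conclusion follows as before.

### 5.2. Finiteness of the number of truncations

**Lemma 12.** *In either case of Theorem 3, the counters are almost surely bounded.*

*Proof.* The first half of the argument follows [1, Lemma 8]. Almost surely, $\gamma_k\|H_k\|^2\to0$ and $\xi_k\to0$. Suppose that the largest counter is unbounded. It grows by at most one per step. Let $t$ be the first time it equals a large integer $l$, and put $\mu_k=\max\{\|\theta_{i,k}\|:\sigma_{i,k}=l\}$. Then $\mu_t=0$.

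While the largest counter is $l$, an agent with counter $l$ has $\|\theta'_{i,k+1}\|\le2\mu_k+1$. Any other agent has counter at most $l$ at the next step, and has estimate zero if it reaches $l$. Let $B'=(N-1)B$ and take $l\ge2^{B'}$. By induction, no counter exceeds $l$ up to time $t+B'$, and $\mu_{t+B'}\le2^{B'}$. By C3 all counters equal $l$ at that time. Hence $\|e_{t+B'}\|$ is bounded independently of $l$.

Let $\check e_k$ solve (6) with $\check e_1=0$. It is bounded by Section 5.1. From time $t+B'$ up to and including the next truncation, the errors of the candidates $\theta'_{i,k}$ follow (6). By (9), they stay within $\|e_{t+B'}-\check e_{t+B'}\|$ of $\check e_k$. They are thus bounded independently of $l$. For large $l$ no further truncation occurs, which is a contradiction. □

By Lemma 12 and Remark 2, the error of the algorithm solves (6) from some time on. Apply Section 5.1 to the countably many solutions started from the actual error at times $k_0=1,2,\dots$. This proves Theorem 3. □

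## 6. Examples: proof of Theorem 4

Only the first row of each $H_{i,k}$ will be nonzero, and we identify the regressor with the corresponding vector in $\mathbb R^M$. The *periodic regressors* are those for which each agent $i$ cycles through the columns of $\sqrt M R_i^{1/2}$. They have $E_n=O(1)$.

When only one agent $i$ has a nonzero regressor at time $k$, we denote that regressor by $h_k$ and its scalar noise by $v_k$. The scales $w,m,T,b$ are chosen afresh in this section, with $L=\gamma w$ as before.

### 6.1. Sweeps

If $s=2$, number the agents so that $\operatorname{rank}R_1\ge2$. Choose a plane $\mathcal P$ in the range of $R_1$, with orthogonal projection $\Pi$. Choose $\rho>0$ so that $R_1-\rho\Pi$ is nonnegative definite and nonzero. If $s=3/2$, take any plane $\mathcal P$ and $\rho=0$.

Write each of $R_1-\rho\Pi,R_2,\dots,R_N$ as a sum of matrices $gg^\top$ with $g\ne0$. This gives vectors $g_1,\dots,g_K$, each belonging to one agent. Measure angles in $\mathcal P$ from a unit vector $u_0$. For each $j$, choose an angle whose direction is orthogonal to $g_j$.

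Let $w,m$ be integers with $L\to\infty$ and $1\le m\le L^{s-1}$. Put $\tau=w$ if $s=2$, and $\tau=\lceil w/m\rceil$ if $s=3/2$. In both cases
$$\gamma\tau\ge\sqrt L,\qquad m/(\gamma\tau)\le mL^{1-s}. \tag{21}$$
The $K$ chosen angles and the grid $2\pi l/\tau$, $0\le l\le\tau$, cut $[0,2\pi]$ into $\tau+K$ arcs, some possibly of length zero.

A *sweep* lasts $\ell=\tau+K+Kw$ steps, with one active agent at each step. During a sweep, an auxiliary vector $p_k\in\mathcal P$ turns from angle $0$ to angle $2\pi$ and obeys
$$p_k=(\mathrm I_M-\gamma_kh_kh_k^\top/N)\,p_{k+1}. \tag{22}$$

*Holding phases.* On reaching the angle chosen for $g_j$, the vector $p_k$ stays fixed for $w$ steps. Meanwhile the owner of $g_j$ uses $h_k=\sqrt{\ell/w}\,g_j$. Equation (22) holds by orthogonality.

*Turning steps.* Each arc is crossed in one step, in which agent 1 uses some $h_k\in\mathcal P$. We take $\|h_k\|^2=2\rho\ell/\tau$ if $s=2$, and $\|h_k\|=1$ otherwise. Then $\mu=\gamma_k\|h_k\|^2/N$ lies between $c\gamma$ and $C\gamma$.

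Suppose that $p_{k+1}$ is ahead of the line $h_k^\perp\cap\mathcal P$ by an angle $\chi\in[0,\pi/4]$. By (22), it is ahead of $p_k$ by an angle $\delta$ with
$$\tan\delta=\frac{\mu\tan\chi}{1+(1-\mu)\tan^2\chi}\ge\frac{\mu\chi}2.$$
For large $n$, every $\delta\in[0,2\pi/\tau]$ is therefore obtained with some $\chi\le C/(\gamma\tau)$. This choice defines the direction of $h_k$ and the length of $p_{k+1}$.

**Lemma 13.** *Consider at most $m$ consecutive sweeps in a block, with $n$ large. The regressors are uniformly bounded, and*
$$\sum_{k\in I}(H_{i,k}^\top H_{i,k}-R_i)=O(w)$$
*on every subinterval $I$. The norm $\|p_k\|$ is nondecreasing and grows by a factor of at most $\exp(CmL^{1-s})$.*

*Proof.* Boundedness holds because $\ell\le(2K+1)w$. In a turning step,
$$1\ge\|p_k\|^2/\|p_{k+1}\|^2\ge1-2\mu\chi^2\ge1-C/(\gamma\tau^2).$$
There are $O(m\tau)$ such steps, so (21) gives the growth bound.

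The holding phases of a sweep contribute exactly $\ell(R_1-\rho\Pi)$ to the Gram matrix of agent 1, and $\ell R_i$ to that of each other agent.

Let $s=2$. In a turning step, $h_kh_k^\top$ is within $C/(\gamma\tau)$ of $\|h_k\|^2uu^\top$, where $u\in\mathcal P$ is a unit normal to $p_{k+1}$. The sum of $uu^\top$ over the $\tau$ grid directions is $\tau\Pi/2$. So the turning steps of a sweep contribute $\ell\rho\Pi+O(1/\gamma)$, and the accumulated error is $O(m/\gamma)=O(w)$.

If $s=3/2$, the turning steps of all sweeps together contribute $O(m\tau)=O(w)$. In both cases an incomplete sweep adds $O(w)$. □

For a solution of (6), put $X_k=p_k^\top x_k$ and $c_k=\gamma_kp_{k+1}^\top h_k/N$. Whenever (22) holds and $i$ is the active agent, (7) and (22) give
$$X_{k+1}-X_k=c_k\big(v_k-h_k^\top(e_{i,k}-x_k)\big),\qquad c_k^2\le\gamma_k\big(\|p_{k+1}\|^2-\|p_k\|^2\big). \tag{23}$$
Thus sweeps have the prescribed Gram matrices while nearly conserving $X_k$.

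### 6.2. An error that is never forgotten: proof of i)

Choose $\alpha'\in(\alpha,1-\beta)$ with $\lambda'\triangleq s(1-\alpha'-\beta)>1-\beta$. Put $w=\lceil n^{1-\alpha'}\rceil$ and $m=\lceil n/w\rceil$. Then $mL^{1-s}=O(n^{1-\beta-\lambda'})$, which is summable over the blocks.

On each large block, agent 1 alone uses $u_0$ at time $n$. This step is followed by as many complete sweeps as fit, which is at most $m$. All remaining regressors are zero. By Lemma 13, $E_n=O(w)$, so C1 holds.

Starting from $u_0$, continue $p_k$ through all large blocks by (22). The step at time $n$ multiplies it by $(1-\gamma/N)^{-1}$. Together with Lemma 13, this shows that $1\le\|p_k\|\le C$. By (23), $\sum_{k>n}c_k^2\le Cn^{-\beta}$.

Let $z_{k+1}=A_kz_k$ with $z_{n+1}=col\{u_0,0,\dots,0\}$, and let $\bar z_k$ be the average of its $N$ components. By (9) and (11),
$$\sum_{k>n}\|z_k^\perp\|^2\le C\sum_{k>n}\Delta_k(z_k)\le C.$$
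The noise-free form of (23) and the Cauchy–Schwarz inequality give
$$p_k^\top\bar z_k\ge1/N-Cn^{-\beta/2},\qquad k>n.$$
So $z_k\not\to0$ when $n$ is large.

Fix $k_0$, and consider the solution of (6) started from the actual error at $k_0$. Take a large $n>k_0$ and condition on all noise variables except $v_n$. Changing $v_n$ by $t$ changes the solution by $t\gamma z_k$ for $k>n$. Hence at most one value of $v_n$ makes the solution tend to zero, and this has probability zero. A union over $k_0$ and Remark 2 complete the proof. □

### 6.3. Turning noise into drift: proof of ii)

*Step 1: construction.* Define $\alpha'$ by $s(1-\alpha'-\beta)=\beta-r$. Since $0<\beta-r<\lambda$, we have $\alpha<\alpha'<1-\beta$. For a constant $\kappa\in(0,1)$ to be chosen, put
$$w=\lceil n^{1-\alpha'}\rceil,\qquad m=\lfloor L^{s-1}\rfloor,\qquad T=mw,\qquad b=\kappa\gamma\sqrt T.$$
Then $T\asymp n^{2\beta-r}=o(n)$, because $\beta-r<1-\beta$. Also $b\asymp\kappa n^{-r/2}$ and $T\le\gamma w^2$.

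Begin each large block with $m$ sweeps, starting from $p_n=u_0$. By Lemma 13, $1\le\|p_k\|\le C$ during these sweeps. Use the periodic regressors at all other times.

Now modify the holding phases of $g_1$. With $g=\sqrt{\ell/w}\,g_1$ and $x_k$ the actual average error, use
$$h_k=g+\varphi_k\frac{p_k}{\|p_k\|^2},\qquad \varphi_k=-\frac{y_k}{2b},\qquad y_k\triangleq g^\top x_k.$$
There are two exceptions. We set $\varphi_k=0$ if $\|x_k\|>b$, or if the stated value would bring the block's running sum of $|\varphi_k|$ above $w\log^2n$.

The regressors are bounded and predictable. On every sample path $E_n=O(w\log^2n)=o(n^{1-\alpha})$. So C1 and C4 hold.

The $c_k$ of the turning steps are deterministic, and their squares sum to at most $C\gamma$ in a block, by (23). By Gaussian and chi-square tail bounds and the Borel–Cantelli lemma, almost surely for all large $n$:

- $\|\sum_{k\in I}\gamma_kv_{i,k}\|\le\gamma\sqrt{|I|}\log n$ for all agents $i$ and all intervals $I$ in the block;
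- the sum of $c_kv_k$ over the turning steps of the block is $O(\sqrt\gamma\log n)$;
- $\sum v_k^2\ge w/2$ over each holding phase.

Take such a sample path. Suppose that $e_k\to0$ and that $\max_{n\le k\le2n}\|e_k\|\le b$ for all large $n$. We derive a contradiction. By Remark 2, (6) eventually holds. The innovations in (6) are $O(\gamma_k\log k)$, so (3) gives $\|e_k^\perp\|=O(\gamma\log n)$ on the block.

*Step 2: the exceptions do not occur.* The first exception is excluded by our supposition. Consider a modified phase $[t,t+w)$ with active agent $i$. Since $g\perp p_k$, (7) gives
$$y_{k+1}-y_k=\frac{\gamma_k\|g\|^2}N(v_k-h_k^\top e_{i,k}),\qquad X_{k+1}-X_k=\frac{\varphi_k(y_{k+1}-y_k)}{\|g\|^2}. \tag{24}$$
Before the second exception first occurs in the block,
$$h_k^\top x_k=y_k\Big(1-\frac{p_k^\top x_k}{2b\|p_k\|^2}\Big),$$
and the factor in parentheses lies in $[1/2,3/2]$. Thus
$$y_{k+1}=(1-a_k)y_k+N^{-1}\|g\|^2\gamma_kv_k+O(\gamma^2\log n),\qquad c\gamma\le a_k\le1.$$
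For $t\le j<k$, the weights $\pi_j=\prod_{j<l<k}(1-a_l)$ are nondecreasing in $j$, are at most one, and have sum at most $C/\gamma$. Put $\pi_{t-1}=0$. Summation by parts and the Cauchy–Schwarz inequality give
$$\Big|\sum_j\pi_j\gamma_jv_j\Big|\le\gamma\log n\sum_j(\pi_j-\pi_{j-1})\sqrt{k-j}\le\gamma\log n\Big(\sum_j\pi_j\Big)^{1/2}.$$
Consequently, for $t\le k\le t+w$, up to and including the first exceptional time,
$$|y_k|\le Cb(1-c\gamma)^{k-t}+C\sqrt\gamma\log n. \tag{25}$$
The sum of $|y_k|/(2b)$ over all modified steps up to that time is therefore at most
$$Cm/\gamma+Cb^{-1}T\sqrt\gamma\log n\le C\kappa^{-1}w\log n.$$
This is less than $w\log^2n$ for large $n$, so no exception occurs.

*Step 3: drift.* By (24), a modified phase changes $X$ by
$$X_{t+w}-X_t=\frac1{4b\|g\|^2}\Big(\sum_{k=t}^{t+w-1}(y_{k+1}-y_k)^2+y_t^2-y_{t+w}^2\Big).$$
Since $e_k\to0$, we have $(v_k-h_k^\top e_{i,k})^2\ge v_k^2/2-o(1)$, so the sum is at least $c\gamma^2w$. By (25), $y_{t+w}^2=O(\gamma\log^2n)=o(\gamma^2w)$. The $m$ modified phases together thus increase $X$ by at least
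$$c\gamma^2T/b=cb/\kappa^2.$$
The other holding phases leave $X$ unchanged. By (23) and the Cauchy–Schwarz inequality, the turning steps change it in total by
$$O(\sqrt\gamma\log n)+O\big(\sqrt{\gamma T}\,\gamma\log n\big)=o(b).$$
But $|X_k|\le Cb$ throughout the sweeps. Hence $c/\kappa^2\le2C$, where these last two constants depend on neither $\kappa$ nor the sample path. For small $\kappa$ this is a contradiction.

So almost surely either $e_k\not\to0$, or $\max_{n\le k\le2n}\|e_k\|>b$ for infinitely many $n$. Since $r\ge0$, both alternatives give $\limsup_kk^r\|e_k\|^2>0$. □

### 6.4. Proofs of iii) and iv)

For iii), use the periodic regressors. First let the noise be Gaussian, and suppose that $\|e_k\|^2=o(k^{-\beta})$. By Remark 2 we may sum (7) over $I_n=[n,n+\lceil n^\beta\rceil)$, which gives
$$\sum_{k\in I_n}\sum_i\gamma_kH_{i,k}^\top v_{i,k}=o(n^{-\beta/2}).$$
For large $n$, these sums are independent centered Gaussian vectors with covariance at least $cn^{-\beta}\mathrm I_M$. So the supposed event has probability zero.

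Next let the noise components be independent, equal to $\pm k^{1/q}$ with probability $1/(2k)$ each, and zero otherwise. Then C4 holds. Some agent has a nonzero regressor on a whole residue class modulo $M$. By the second Borel–Cantelli lemma, almost surely $\|\xi_k\|\ge ck^{1/q-\beta}$ infinitely often. On $\{e_k\to0\}$, Remark 2 and (9) give $\|\xi_k\|\le\|e_k\|+\|e_{k+1}\|$ for large $k$. This proves the second assertion of iii).

For iv), choose $0<\delta<1-\alpha-\beta$ and an integer $l\ge2/\delta$. Alter the periodic regressors only at the times $n,\dots,n+l$ of each large block. At those times agent 1 alone is active, with regressor $n^{(\beta+\delta)/2}u_0$. Then $E_n=O(n^{\beta+\delta})$, so C1 holds, and so does C4 with $q=2$.

At the altered times, $A_k=-n^\delta(zz^\top+o(1))$ with $z=col\{u_0,0,\dots,0\}$. Start (6) from the actual error at time $n$. Its value at time $n+l+1$ is affine in $v_n$, with a coefficient of norm
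$$(1+o(1))\,n^{l\delta+(\delta-\beta)/2}\ge n.$$
Conditioning on the other noise variables, this value has norm at most one with probability $O(1/n)$. These probabilities are summable over the blocks. The Borel–Cantelli lemma and Remark 2 give $P(e_k\to0)=0$. □

## 7. Concluding remarks

For $M\ge2$ and under C1–C5, the admissible step-sizes $k^{-\beta}$ and the worst-case almost sure rate exponents have been determined exactly. They do not depend on the network. They depend on the limiting Gram matrices only through whether one of them has rank at least two.

The two conditions on $\lambda$ have a common source. Near time $n$, ergodic regressors can keep an error alive for about $n^{\beta+\lambda}$ steps. The condition $\lambda\le1-\beta$ says that this memory is no longer than the elapsed time. The condition $\lambda\le\beta$ says that the noise energy gathered within it, about $n^{-2\beta}$ per step, remains small.

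The subpolynomial factors in the rates are not identified here. The convergence theorem also does not cover random graphs, or noises that are martingale differences only for each agent's own filtration.
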